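# Statistical and Computational Sample Sizes for Marginal and Conditional Classification in Multi-Response Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of a response with a bounded number of categories under the multi-response linear discriminant analysis model. Some of the other responses, with $G$ category combinations, are known at prediction time. The rest, with $H$ combinations, are recorded only in the training data. We assume that the covariance eigenvalues are bounded above and below, that the Mahalanobis distances between cells are bounded, and that each discriminant vector has at most $s$ nonzero entries out of $p$. The supports and cell probabilities are arbitrary.

For any fixed excess error, order $Gs\log p$ observations suffice, whatever the value of $H$. A polynomial-time procedure succeeds with order
$$Gs\log p+G\min\{s\sqrt{H\log p},\,s^2\log p\}+s\sqrt{GH\log p}$$
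observations, even when almost every category combination is unobserved. For small fixed excess error and $s\le p^{1/2-\delta}$, the first sample size is minimax optimal. If also $s\ge p^\delta$ and $GH$ is polynomially bounded in $p$, we prove a low-degree lower bound that matches the second up to a constant factor. Optimality among all polynomial-time procedures is conditional on the low-degree conjecture or, in part of the range and up to logarithms, on a planted clique conjecture.

**Keywords:** Convex Optimization, Discriminant Analysis, Low-Degree Polynomials, Multi-Label Classification, Sample Complexity

## 1. Introduction

Many classification problems record several categorical responses $Y=(Y_1,\dots,Y_M)$ together with a high-dimensional predictor $X\in\mathbb R^p$. The number of category combinations, or cells, is exponential in $M$, so most cells may be empty in a sample of realistic size. This article asks how many observations are needed to predict one response almost as well as the Bayes' rule, and what the other responses contribute.

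In the multi-label literature, it is well understood that the optimal rule for one response depends only on its marginal posterior (Dembczyński et al., 2012). Responses that are unavailable at prediction time are thus privileged information in the sense of Vapnik and Vashist (2009). They can help only by making the rule easier to learn.

In the statistical literature, sparse linear discriminant analysis (LDA) is well understood for a fixed number of classes (Cai and Zhang, 2019; Mai et al., 2019). Results for a growing number of classes rely on estimating every class mean (Luo and Qi, 2017; Abramovich and Pensky, 2019). Deng, Zhang and Molstad (2024) introduced multi-response LDA. They argue that a response should not be predicted while ignoring the others. They also argue that conditional classification should use the whole sample, and not only the observations that match the given label. Their statistical theory concerns joint classification of two responses with fixed numbers of categories. It does not cover these two claims, their nonlinear marginal Bayes' rule, or empty cells.

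We address these questions in one framework. The responses are divided into a target, a block with $G$ combinations that is given at prediction time, and a block with $H$ combinations that is seen only in training. Under bounded covariance eigenvalues, bounded Mahalanobis distances and $s$-sparse discriminant vectors, two sample sizes govern classification at a fixed accuracy:
$$n_{\rm stat}=Gs\log p,\qquad n_{\rm comp}=Gs\log p+G\min\{s\sqrt{H\log p},\,s^2\log p\}+s\sqrt{GH\log p}.\tag{1}$$
Exhaustive search attains the first without using the third block (Theorem 1). A polynomial-time procedure attains the second (Theorem 2). When $p^\delta\le s\le p^{1/2-\delta}$ and the number of cells is polynomially bounded, a low-degree lower bound matches every term of $n_{\rm comp}$, including the logarithms (Theorem 3).

As an example, take $M$ binary responses. Predicting one of them given all the others takes order $2^Ms\log p$ observations. Predicting it from $X$ alone takes order $s\log p$ by exhaustive search, and order $s\log p+2^{M/2}s\sqrt{\log p}$ by our polynomial-time procedure.

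The procedure never estimates the discriminant vector of an individual cell. We show that a bounded number of linear combinations of $X$ is nearly sufficient for the target, however many cells there are. Finding them requires separating between-cell from within-cell variation, and pairs of observations that share a cell make this possible. By the birthday phenomenon, there are many such pairs long before most cells are occupied.

Section 2 introduces the model, and Section 3 describes the procedures. Section 4 gives their statistical properties, and Section 5 gives computational lower bounds. Section 6 discusses consequences and earlier work. All proofs are in the Appendix.

## 2. Model

### 2.1 Multi-Response LDA Model and Notation

Combine the categories within each block of responses, and write
$$Y=(T,U,V)\in[c]\times[G]\times[H],$$
where $[k]=\{1,\dots,k\}$. Here $T$ is the target, $U$ is given at prediction time, and $V$ is recorded only in training. We treat $c\ge2$ as fixed, while $G,H\ge1$ are arbitrary. There are $K=cGH$ cells, and we call $\{U=g\}$ a *stratum*. The model is
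$$X\mid (Y=y)\sim N_p(\mu_y,\Sigma),\qquad \Pr(Y=y)=\pi_y\ge0.\tag{2}$$
The discriminant vectors are $\beta_y=\Sigma^{-1}(\mu_y-\mu_{\mathbf 1})$, where $\mathbf 1=(1,1,1)$ is the baseline cell. The training data are $n$ independent copies of $(X,Y)$. Let $w_g=\Pr(U=g)$. Strata with $w_g=0$ are ignored.

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Throughout, $p\ge3$ and $1\le s\le p$.

### 2.2 Bayes' Rule and Discriminant Covariance Matrices

The error of a classifier $\phi$ is $\Pr\{\phi(X,U)\ne T\}$. It is minimized by
$$\phi^*(x,g)=\operatorname*{argmax}_{t\in[c]}\sum_{h=1}^H\pi_{tgh}\exp\Big\{\beta_{tgh}^\top(x-\mu_{\mathbf 1})-\tfrac12\beta_{tgh}^\top\Sigma\beta_{tgh}\Big\}.\tag{3}$$
Let $\mathcal E(\phi)$ be the error of $\phi$ minus that of $\phi^*$. The cases $H=1$ and $G=1$ are the conditional and marginal problems of Deng et al. (2024). When $H>1$, rule (3) is in general nonlinear, as in mixture discriminant analysis (Hastie and Tibshirani, 1996).

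The parameter that we estimate in stratum $g$ is the *discriminant covariance matrix*
$$B_g=\operatorname{Cov}(\beta_Y\mid U=g).$$
It satisfies $\Sigma B_g\Sigma=\Gamma_g$, where $\Gamma_g=\operatorname{Cov}(\mu_Y\mid U=g)$.

### 2.3 Assumptions

Fix constants $\kappa>1$ and $R>0$.

**A1.** The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

**A2.** $\beta_y^\top\Sigma\beta_y\le R^2$ for every $y$.

**A3.** Every $\beta_y$ has at most $s$ nonzero entries.

Let $\mathcal G$ be the set of parameters $(\pi,\mu,\Sigma)$ that satisfy A1–A3. These conditions follow from the assumptions of Theorem 1 in Deng et al. (2024). We impose no lower bound on cell probabilities or separations, no common support, no rank condition, and no sparsity on $\Sigma$ or its inverse. The letter $C$ denotes constants that depend only on $(c,\kappa,R)$. The procedures take $s,\kappa,R$ as inputs.

## 3. Methodology

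### 3.1 Convex Objective Function

Let $n_y$ and $\bar X_y$ be the size and sample mean of cell $y$, and define $n_g$ and $\bar X_g$ likewise for stratum $g$. Let $k_g$ be the number of occupied cells in stratum $g$, and put $m=n-\sum_gk_g$. Define
$$\widehat\Sigma=\frac1m\sum_{i=1}^n(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^\top,$$
$$\widehat\Gamma_g=\frac1{n_g}\Big\{\sum_{y\text{ in stratum }g}n_y(\bar X_y-\bar X_g)(\bar X_y-\bar X_g)^\top-(k_g-1)\widehat\Sigma\Big\}.$$
Here $Y_i$ is the cell of observation $i$, and a matrix is set to zero if its denominator vanishes. The matrix $\widehat\Sigma$ pools all strata. The correction $(k_g-1)\widehat\Sigma$ is of leading order when most occupied cells hold one observation.

Put $\tau=2\kappa R^2$ and
$$\mathcal C=\{A\succeq0:\ \operatorname{tr}A\le\tau,\ \|A\|_1\le\tau s\}.$$
We define $\widehat B_g$ as any point of $\mathcal C$ that solves
$$\min_{A\in\mathcal C}\Big\{\tfrac12\operatorname{tr}(A\widehat\Sigma A\widehat\Sigma)-\operatorname{tr}(\widehat\Gamma_gA)\Big\}\tag{4}$$
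to within $1/n$ in objective value. This convex problem can be solved in polynomial time.

### 3.2 Search over Small Mixtures

Fix $\varepsilon\in(0,1/2]$ and put $q=\lceil\varepsilon^{-2}\rceil$. Given observations $(X_i,T_i)$, $i\in[N]$, from one stratum, consider the rules
$$x\mapsto\operatorname*{argmax}_{t\in[c]}\sum_{l=1}^qI(t_l=t)\exp\{\alpha_l+b_l^\top(x-X_1)\}.\tag{5}$$
Here $t_l\in[c]$, and $\alpha_l\in\varepsilon\mathbb Z$ with $|\alpha_l|\le\varepsilon^{-2}$. Each $b_l$ is $s$-sparse, has entries in $\varepsilon s^{-1/2}\mathbb Z$, and satisfies $\|b_l\|_2\le\sqrt\kappa R$.

The procedure $\mathrm{Search}(p,s)$ returns a rule of the form (5) with the fewest errors on observations $2,\dots,N$. If $N\le1$, it returns a constant rule. This search is expensive in dimension $p$, so our main procedure applies it only after reducing the dimension.

### 3.3 Proposed Procedure

**Algorithm 1.**

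1. Split the sample into halves, and put $r=\min(p,q)$.
2. From the first half, compute each $\widehat B_g$. Let $\widehat W_g\in\mathbb R^{p\times r}$ hold its $r$ leading orthonormal eigenvectors.
3. In each stratum of the second half, apply $\mathrm{Search}(r,r)$ to the pairs $(\widehat W_g^\top X_i,T_i)$.
4. Classify $(x,g)$ by applying the rule for stratum $g$ to $\widehat W_g^\top x$.

Only occupied cells and strata require computation.

## 4. Statistical Properties

We first determine the sample size when computation is unrestricted.

**Theorem 1.**

*(i) Let $\widetilde\phi$ apply $\mathrm{Search}(p,s)$ in each stratum. If $n\ge\varepsilon^{-4}Gs\log(p/\varepsilon)$, then $\sup_{\mathcal G}\mathrm E\,\mathcal E(\widetilde\phi)\le C\varepsilon$.*

*(ii) Fix $\delta\in(0,1/4)$. There are $a_0,\varepsilon_0>0$, depending only on $(\delta,c,\kappa,R)$, with the following property. If $p$ is sufficiently large, $s\le p^{1/2-\delta}$ and $n\le a_0n_{\rm stat}$, then every procedure $\widehat\phi$ has $\sup_{\mathcal G}\mathrm E\,\mathcal E(\widehat\phi)\ge\varepsilon_0$.*

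The procedure in (i) ignores $V$, whereas (ii) covers procedures that use it. At a small fixed accuracy, $V$ therefore does not affect the order of the minimax sample size.

Our main upper bound is the following.

**Theorem 2.** *Let $\widehat\phi$ be the output of Algorithm 1. For all $G,H,p,s$, if $n\ge\varepsilon^{-8}n_{\rm comp}$, then*
$$\sup_{\mathcal G}\mathrm E\,\mathcal E(\widehat\phi)\le C\varepsilon.$$
*The running time is at most $\exp\{C\varepsilon^{-4}\log(1/\varepsilon)\}$ times a fixed polynomial in $(n,p,\log K)$.*

Table 1 shows the four regimes of $n_{\rm comp}$. If $H\gg s^2\log p$, then $n_{\rm comp}\ll K$. In that case Algorithm 1 approaches the Bayes error while a vanishing fraction of the cells is occupied.

| Range of $H$ | Order of $n_{\rm comp}$ |
|---|---|
| $H\le\log p$ | $Gs\log p$ |
| $\log p\le H\le s^2\log p$ | $Gs\sqrt{H\log p}$ |
| $s^2\log p\le H\le Gs^2\log p$ | $Gs^2\log p$ |
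| $H\ge Gs^2\log p$ | $s\sqrt{GH\log p}$ |

*Table 1: Sample size sufficient for Algorithm 1 at a fixed accuracy.*

Theorem 2 rests on two propositions. The first says that an approximation to $B_g$ in operator norm gives a nearly sufficient reduction of $X$.

**Proposition 1.** *Assume A1 and A2. Let $W\in\mathbb R^{p\times r}$, and let $A$ be a symmetric matrix whose column space lies in that of $W$. In stratum $g$, the Bayes error for predicting $T$ from $W^\top X$ exceeds that for predicting $T$ from $X$ by at most*
$$e^{2R^2}\big(c\kappa\|B_g-A\|\big)^{1/2}.$$

The discarded directions may carry almost all of the trace of $B_g$. Only their largest eigenvalue matters, because the target has few categories.

**Proposition 2.** *Under A1–A3, the estimators (4), computed from $n$ observations, satisfy*
$$\sum_gw_g\,\mathrm E\|\widehat B_g-B_g\|^2\le C\sqrt{n_{\rm comp}/n}.$$

## 5. Computational Lower Bounds

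In this section $\delta\in(0,1/4)$ is fixed, $p\to\infty$, and
$$p^\delta\le s\le p^{1/2-\delta},\qquad K\le p^{1/\delta}.\tag{6}$$

### 5.1 Low-Degree Polynomials

We use the low-degree framework (Hopkins, 2018; Kunisky et al., 2022). Observation $n+1$ plays the role of the test point.

**Definition 1.** A sample size $n$ is *$(D,\varepsilon)$-hard* if there are a prior on $\mathcal G$, inducing a law $\mathbb P$ of $n+1$ observations, and a second law $\mathbb Q$ with the same distribution of the labels $\mathcal Y$, such that the following hold.

(a) The accuracy of the Bayes' rule, averaged over the prior, is at least $1/c+2\varepsilon$.

(b) Under $\mathbb Q$, $T_{n+1}$ is uniform and is independent of the training data and $(X_{n+1},U_{n+1})$ taken together.

(c) For all $\mathcal Y$ outside an event of probability $o(1)$, uniformly over polynomials $f$ of degree at most $D$ in the predictors,
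$$|\mathrm E_{\mathbb P}(f\mid\mathcal Y)-\mathrm E_{\mathbb Q}(f\mid\mathcal Y)|\le o(1)\operatorname{Var}_{\mathbb Q}(f\mid\mathcal Y)^{1/2}.$$

The coefficients of $f$ may depend arbitrarily on the labels. Suppose that a procedure has worst-case expected excess error at most $\varepsilon$. By (a) and (b), checking its prediction of $T_{n+1}$ distinguishes $\mathbb P$ from $\mathbb Q$ with advantage at least $\varepsilon$. By (c), no polynomial of degree $D$ separates the two laws.

**Theorem 3.** *Assume (6), and let $1\le J\le p^{\delta/2}$. There are $a_0,\varepsilon_0>0$, depending only on $(\delta,c,\kappa,R)$, for which the following hold.*

*(i) Every $n\le a_0n_{\rm comp}/J$ is $(J\log p,\varepsilon_0)$-hard.*

*(ii) If $H\ge\lceil6/\delta^2\rceil+1$ and $V$ is deleted from all observations, then every $n\le p^{1/\delta}$ is $(J\log p,\varepsilon_0)$-hard.*

In particular, every $n=o(n_{\rm comp})$ is hard for some degree $D\gg\log p$. The weak-detection form of the low-degree conjecture then predicts that no polynomial-time test has constant advantage. Theorem 3 is unconditional, but this last step is conjectural.

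### 5.2 Reduction from Planted Clique

In part of the range, the lower bound extends to all polynomial-time procedures under a different assumption. We use the weak-detection form of the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). Algorithms may be randomized and may use real arithmetic and Gaussian sampling.

**Assumption PC.** Consider a $kb\times p$ matrix whose rows form $k$ blocks of size $b$. Under the null, its entries are independent fair bits. Under the alternative, one row per block and $s$ columns are chosen uniformly, and the entries at their intersections are set to one. If $kb$ and $p$ are polynomially related, $k=o(\sqrt{kb})$ and $s=o(\sqrt p)$, then no polynomial-time test has advantage bounded away from zero.

**Theorem 4.** *Assume PC, (6) and $H\ge p^\delta$, and let $\varepsilon_0$ be as in Theorem 3. If*
$$n\le G\min\{s\sqrt H,s^2\}/\log^7p,$$
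*then no polynomial-time procedure has $\sup_{\mathcal G}\mathrm E\,\mathcal E(\widehat\phi)\le\varepsilon_0$ for all large $p$.*

This matches Theorem 2 up to logarithmic factors when $p^\delta\le H\le Gs^2$.

## 6. Consequences and Comparisons

### 6.1 The Value of Other Responses and of Pooling

The comparisons below assume (6) and a small fixed excess error. Statements about what efficient procedures require are conditional on the low-degree conjecture.

*Other responses.* Their value at this level of precision is computational. Let $H$ be a sufficiently large constant. With $V$, order $Gs\log p$ observations suffice in polynomial time. Without $V$, the same number suffices for exhaustive search, but efficient procedures need more than $p^{1/\delta}$.

*Pooling.* A method that fits each stratum from its own data faces the case $G=1$ with about $n/G$ observations. If efficient, it needs order $G(s\log p+s\sqrt{H\log p})$ observations. By Table 1, pooling leaves the worst-case order unchanged when $H\le s^2\log p$. It improves the order beyond that point, and it saves a factor $\sqrt G$ when $H\ge Gs^2\log p$.

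*Several targets.* Step 2 of Algorithm 1 does not depend on how the responses outside $U$ are divided between $T$ and $V$. With $G=1$ and boundedly many categories per response, one projection therefore serves every response and every pair of responses. Averaging Theorem 2 over responses bounds the excess normalized Hamming loss.

### 6.2 Comparison to Past Work

Spectral reduction of spherical Gaussian mixtures goes back to Vempala and Wang (2004), and Doss et al. (2023) compare such mixtures through their moment tensors. Proposition 1 uses the same type of expansion, with a bound that is free of the number of components.

Duchi et al. (2022) use two observations per group to recover a low-rank, dense subspace of means under non-isotropic noise. Bansal et al. (2025) show at the population level that same-component pairs identify Fisher's subspace. These are the closest precedents for our use of repeated cells. Theorem 2 differs in bounding classification error with $p\gg n$ allowed, with no rank or eigengap condition, and with most cells empty.

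The loss in (4) has the form used for quadratic discriminant analysis by Jiang et al. (2018), and the constraint follows d'Aspremont et al. (2007). Related convex programs and computational barriers appear in sparse canonical correlation analysis (Gao et al., 2017) and sliced inverse regression (Tan et al., 2020). Theorem 1(i) uses Maurey's sampling argument (see Barron, 1993).

Our lower bounds use the moment-matching construction of Diakonikolas et al. (2017). Theorem 3(ii) is a sparse, low-degree version of their phenomenon and is included for comparison. The overlap calculation is related to those of Löffler et al. (2022) and Ding et al. (2024). Theorem 4 uses the rejection kernels and Bernoulli rotations of Brennan and Bresler (2020). To our knowledge, the sample size $n_{\rm comp}$ and its matching bounds are new.

### 6.3 Limitations

The results are sharp in $(G,H,s,p)$ at fixed accuracy. We do not claim that the powers of $\varepsilon$ are optimal, and the search in Step 3 is designed for analysis and not for practical speed. Assumption A2 bounds the total signal, and our constants grow exponentially in $R^2$. Models in which $R$ grows with $M$ are not covered.

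## Appendix A. Overview of Appendices

Appendix B proves Theorem 1(i) and Proposition 1. Appendix C proves Proposition 2 and Theorem 2. Appendix D proves the lower bounds.

## Appendix B. Proofs of Theorem 1(i) and Proposition 1

### B.1 Preliminaries

Suppose that $\Pr(T=t,X\in dx)=h_t(x)\gamma(dx)$ for a measure $\gamma$, and let $\phi=\operatorname{argmax}_t\widetilde h_t$ for some functions $\widetilde h_t$. Pointwise, $\max_th_t-h_\phi\le\sum_t|h_t-\widetilde h_t|$. Hence
$$\text{excess error of }\phi\ \le\ \sum_t\|h_t-\widetilde h_t\|_{L^1(\gamma)}.\tag{A.1}$$

Since $n_g$ is binomial, $\mathrm E(n_g+1)^{-1}\le(nw_g)^{-1}$. Jensen's inequality gives
$$\sum_gw_g\,\mathrm E(n_g+1)^{-1/2}\le\sqrt{G/n}.\tag{A.2}$$

### B.2 Proof of Theorem 1(i)

The claim follows from (A.2) and the next lemma.

**Lemma A.1.** *Under A1–A3, $\mathrm{Search}(p,s)$ examines at most $\exp\{C\varepsilon^{-2}s\log(p/\varepsilon)\}$ rules. Given $N$ observations from a stratum, its expected excess error in that stratum is at most*
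$$C\varepsilon+C\Big\{\frac{s\log(p/\varepsilon)}{\varepsilon^2(N+1)}\Big\}^{1/2}.$$

**Proof.** A volume bound gives at most $(Cp/\varepsilon)^s$ choices for each $b_l$. There are at most $C\varepsilon^{-3}$ choices for each $(t_l,\alpha_l)$. This proves the count. The error bound is trivial for $N\le1$, so let $N\ge2$.

Work conditionally on the stratum. Take $\gamma=N_p(\mu_{\mathbf 1},\Sigma)$ and
$$L_b(x)=\exp\{b^\top(x-\mu_{\mathbf 1})-b^\top\Sigma b/2\}.$$
Then $h_t=\mathrm E\{I(T=t)L_{\beta_Y}\}$ and $\|L_{\beta_y}\|_{L^2(\gamma)}^2\le e^{R^2}$.

Draw $q$ independent cells $y_l$ from the stratum, with target labels $t_l$, and put $\widetilde h_t=q^{-1}\sum_lI(t_l=t)L_{\beta_{y_l}}$. Then
$$\mathrm E\sum_t\|\widetilde h_t-h_t\|_{L^2(\gamma)}^2\le e^{R^2}/q.$$
We can therefore fix a draw with $\sum_t\|\widetilde h_t-h_t\|_{L^1(\gamma)}\le C\varepsilon$.

Round each $\beta_{y_l}$ toward zero to obtain an admissible $b_l$ with $\|b_l-\beta_{y_l}\|_2\le\varepsilon$. Pinsker's inequality gives $\|L_{b_l}-L_{\beta_{y_l}}\|_{L^1(\gamma)}\le\sqrt\kappa\,\varepsilon$. Moreover,
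$$L_{b_l}(x)=\exp\{\alpha_l^*+b_l^\top(x-X_1)\},\qquad \alpha_l^*=b_l^\top(X_1-\mu_{\mathbf 1})-b_l^\top\Sigma b_l/2.$$
Since $\mathrm E(\alpha_l^*)^2\le C$, all $|\alpha_l^*|$ are at most $\varepsilon^{-2}$ except with probability $Cq\varepsilon^4\le C\varepsilon$. Rounding $\alpha_l^*$ toward zero changes $L_{b_l}$ by at most $2\varepsilon$ in $L^1(\gamma)$.

By (A.1), the best rule of the form (5) has expected excess error at most $C\varepsilon$. Given $X_1$, the family is fixed. Hoeffding's inequality and a union bound over the family give the second term. ∎

### B.3 Proof of Proposition 1

Work conditionally on $U=g$, and put $Z=\Sigma^{-1/2}(X-\mathrm EX)$. Then $Z\mid Y\sim N_p(\theta,I)$, where
$$\theta=\Sigma^{1/2}(\beta_Y-\mathrm E\beta_Y),\qquad\|\theta\|_2\le2R.$$
Let $P$ project onto the column space of $\Sigma^{1/2}W$, and put $Q=I-P$. Observing $W^\top X$ is equivalent to observing $PZ$. Since $Q\Sigma^{1/2}A=0$,
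$$\chi:=\|\mathrm E(Q\theta)(Q\theta)^\top\|=\|Q\Sigma^{1/2}(B_g-A)\Sigma^{1/2}Q\|\le\kappa\|B_g-A\|.$$

Take $\gamma=N_p(0,I)$, so that $h_t(z)=\mathrm E\{I(T=t)e^{\theta^\top z-\|\theta\|_2^2/2}\}$. Define $\widetilde h_t$ by replacing $\theta$ with $P\theta$. It depends on $z$ only through $Pz$. The identity
$$\int e^{a^\top z-\|a\|_2^2/2}\,e^{b^\top z-\|b\|_2^2/2}\,\gamma(dz)=\sum_{k\ge0}\frac{\langle a^{\otimes k},b^{\otimes k}\rangle}{k!}$$
gives
$$\|h_t-\widetilde h_t\|_{L^2(\gamma)}^2=\sum_{k\ge1}\frac1{k!}\Big\|\mathrm E\big[I(T=t)\{\theta^{\otimes k}-(P\theta)^{\otimes k}\}\big]\Big\|_F^2.$$
Now write
$$\theta^{\otimes k}-(P\theta)^{\otimes k}=\sum_{i=1}^k(P\theta)^{\otimes(i-1)}\otimes Q\theta\otimes\theta^{\otimes(k-i)}.$$
These $k$ terms lie in fixed, mutually orthogonal subspaces.

For any random vector $a$, Cauchy–Schwarz gives $\|\mathrm E(a_jQ\theta)\|_2^2\le\chi\,\mathrm Ea_j^2$ for each coordinate $j$. Hence $\|\mathrm E(a\otimes Q\theta)\|_F^2\le\chi\,\mathrm E\|a\|_2^2$. Apply this to each term, taking $a$ to be $I(T=t)$ times the tensor product of the other $k-1$ factors. We obtain
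$$\|h_t-\widetilde h_t\|_{L^2(\gamma)}^2\le\chi\Pr(T=t)\sum_{k\ge1}\frac{k(2R)^{2k-2}}{k!}=\chi\Pr(T=t)\,e^{4R^2}.$$
The result follows from (A.1) and $\sum_t\Pr(T=t)^{1/2}\le\sqrt c$. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 2

### C.1 Preliminaries

Define
$$\|a\|_{(s)}=\|a\|_2+s^{-1/2}\|a\|_1,\qquad\|F\|_{\mathcal C}=\sup_{A\in\mathcal C}|\operatorname{tr}(AF)|,$$
$$\zeta=\sup\{|a^\top(\widehat\Sigma-\Sigma)b|:\ \|a\|_{(s)}\le1,\ \|b\|_{(s)}\le1\}.$$
By A1–A3, $\|\beta_y\|_2^2\le\kappa R^2$ and $\|\beta_y\|_1^2\le s\kappa R^2$. Thus $B_g\in\mathcal C$.

Every $A\in\mathcal C$ satisfies $z^\top Az\le\tau s\|z\|_\infty^2$. Taking $z$ to be the sign vector of $A^{1/2}x$ shows that $\|A^{1/2}x\|_1\le\sqrt{\tau s}\|x\|_2$. Consequently $\|A^{1/2}x\|_{(s)}\le2\sqrt\tau\|x\|_2$, and
$$\|Ax\|_{(s)}\le2\tau\|x\|_2,\qquad\|A^{1/2}(\widehat\Sigma-\Sigma)b\|_2\le2\sqrt\tau\,\zeta\|b\|_{(s)}.\tag{A.3}$$

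We use the following form of Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). Let each of $S_1,\dots,S_L$, $L\ge2$, be a sum of $k$ independent terms $\xi\xi'-\mathrm E\xi\xi'$, where $(\xi,\xi')$ is centered normal with variances at most $\kappa$. Then
$$\mathrm E\max_l|S_l|\le C(\sqrt{k\log L}+\log L).\tag{A.4}$$

### C.2 Three Lemmas

The first lemma counts the degrees of freedom supplied by repeated cells.

**Lemma A.2.** *Let $n\ge2$ and $m_0=n^2/\{16\max(n,K)\}$. For every $\pi$, $\Pr(m<m_0)\le4/m_0$.*

**Proof.** The mean $\mathrm Em=n-\sum_y\{1-(1-\pi_y)^n\}$ is convex and symmetric in $\pi$, so it is smallest at the uniform distribution. Therefore
$$\mathrm Em\ge\sum_{i=1}^{n-1}\{1-(1-1/K)^i\}\ge\sum_{i=1}^{n-1}\frac{i}{2\max(n,K)}\ge2m_0.$$
Deleting an observation lowers $m$ by one if its cell holds another observation, and otherwise leaves $m$ unchanged. At most $2m$ observations are of the first kind. The Efron–Stein inequality gives $\operatorname{Var}(m)\le2\mathrm Em$, and Chebyshev's inequality completes the proof. ∎

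The second lemma is deterministic. It requires no restricted eigenvalue condition on $\widehat\Sigma\otimes\widehat\Sigma$.

**Lemma A.3.** $\|\widehat B_g-B_g\|^2\le C\big(\zeta+\|\widehat\Gamma_g-\Gamma_g\|_{\mathcal C}+1/n\big).$

**Proof.** Drop the subscript $g$. Put $\Delta=\widehat B-B$ and $\eta=\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|\le\kappa\tau$. By A1, it suffices to bound $\eta^2$. We may assume that $\eta>0$ and $\zeta\le a_1\eta^2$ for a small constant $a_1$, since otherwise the claim is immediate. In particular, $\zeta\le C$.

Comparing the objective (4) at $\widehat B$ and at $B$ gives
$$\|\widehat\Sigma^{1/2}\Delta\widehat\Sigma^{1/2}\|_F^2\le4\|\widehat\Gamma-\widehat\Sigma B\widehat\Sigma\|_{\mathcal C}+2/n.$$
The matrix $B$ is a convex combination of matrices $bb^\top$ with $\|b\|_{(s)}\le C$. For such $b$ and any $A\in\mathcal C$, (A.3) gives
$$\big|\,\|A^{1/2}\widehat\Sigma b\|_2^2-\|A^{1/2}\Sigma b\|_2^2\,\big|\le C(\zeta+\zeta^2)\le C\zeta.$$
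Thus $\|\widehat\Sigma B\widehat\Sigma-\Gamma\|_{\mathcal C}\le C\zeta$, and
$$\|\widehat\Sigma^{1/2}\Delta\widehat\Sigma^{1/2}\|_F^2\le C\big(\zeta+\|\widehat\Gamma-\Gamma\|_{\mathcal C}+1/n\big).\tag{A.5}$$

Choose $u$ with $u^\top\Sigma u=1$ and $\Delta\Sigma u=\lambda u$, where $|\lambda|=\eta$. Both $B$ and $\widehat B$ lie in $\mathcal C$, so (A.3) gives $\|u\|_{(s)}\le C/\eta$. Put $e=(\widehat\Sigma-\Sigma)u$. For small enough $a_1$, the definition of $\zeta$ and (A.3) give
$$|u^\top e|\le C\zeta/\eta^2\le1/8,\qquad|e^\top\Delta e|\le C\zeta^2/\eta^2\le\eta/4.$$
It follows that
$$|u^\top\widehat\Sigma\Delta\widehat\Sigma u|=|\lambda+2\lambda u^\top e+e^\top\Delta e|\ge\eta/2.$$
Since $u^\top\widehat\Sigma u\le9/8$, the left side is at most $(9/8)\|\widehat\Sigma^{1/2}\Delta\widehat\Sigma^{1/2}\|_F$. Now apply (A.5). ∎

For the third lemma, let $\widetilde\Gamma_g$ be the empirical covariance, with divisor $n_g$, of the vectors $\mu_{Y_i}$ in stratum $g$.

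**Lemma A.4.** *Condition on all labels, and suppose that $m,n_g\ge1$. Then*
$$\mathrm E\zeta\le C\Big(\sqrt{\frac{s\log p}m}+\frac{s\log p}m\Big),$$
$$\mathrm E\|\widehat\Gamma_g-\widetilde\Gamma_g\|_{\mathcal C}\le C\Big\{\sqrt{\frac{s\log p}{n_g}}+\frac{s\log p+s\sqrt{k_g\log p}}{n_g}+\frac{sk_g}{n_g}\Big(\sqrt{\frac{\log p}m}+\frac{\log p}m\Big)\Big\}.$$

**Proof.** The matrix $m\widehat\Sigma$ is Wishart with $m$ degrees of freedom. Sort the entries of a vector $a$ by magnitude and divide them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|a\|_{(s)}$. Hence $\zeta$ is bounded by the corresponding supremum over $s$-sparse unit vectors. Taking a $1/4$-net on each support gives at most $(9p)^s$ vectors and loses a factor of two. The first claim now follows from (A.4).

Write the $n_g\times p$ data matrix of the stratum as $\mathsf M+\mathsf Z$, where $\mathsf M$ has rows $\mu_{Y_i}^\top$ and $\mathsf Z$ has independent $N_p(0,\Sigma)$ rows. Let $\Pi$ project onto the vectors in $\mathbb R^{n_g}$ that are constant within cells and sum to zero. Its rank is $k_g-1$. With $F=\mathsf Z^\top\Pi\mathsf M/n_g$,
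$$\widehat\Gamma_g-\widetilde\Gamma_g=F+F^\top+\frac{\mathsf Z^\top\Pi\mathsf Z-(k_g-1)\Sigma}{n_g}-\frac{k_g-1}{n_g}(\widehat\Sigma-\Sigma).$$
The last two terms are multiples of centered Wishart matrices. We bound them using $\|\cdot\|_{\mathcal C}\le\tau s\|\cdot\|_\infty$ and (A.4), which gives the last two terms of the claim.

For $F$, take a singular value decomposition $\Pi\mathsf M/\sqrt{n_g}=\sum_j\sigma_ja_ju_j^\top$. Then $\sum_j\sigma_j^2=\operatorname{tr}\widetilde\Gamma_g\le C$, and each $z_j=\mathsf Z^\top a_j$ is $N_p(0,\Sigma)$. For $A\in\mathcal C$,
$$|\operatorname{tr}(AF)|\le n_g^{-1/2}\Big(\sum_j\sigma_j^2z_j^\top Az_j\Big)^{1/2}\Big(\sum_ju_j^\top Au_j\Big)^{1/2}\le\tau\Big(\frac s{n_g}\sum_j\sigma_j^2\|z_j\|_\infty^2\Big)^{1/2}.$$
Since $\mathrm E\|z_j\|_\infty^2\le C\log p$, this gives the first term. ∎

### C.3 Proof of Proposition 2

Put $\psi=n_{\rm comp}/n$. Since $\|\widehat B_g-B_g\|\le\tau$, we may assume that $\psi\le1$. The definition of $n_{\rm comp}$ gives
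$$\frac{s\log p}{m_0}=16\max\Big\{\frac{s\log p}n,\frac{Ks\log p}{n^2}\Big\}\le C\psi.$$
By Lemma A.2, the event $m<m_0$ contributes at most $C\psi$ to the risk. On its complement, the conditional mean of $\zeta$ is at most $C\sqrt\psi$. Using $k_g\le n_g\le n$, the last term in Lemma A.4 is then at most
$$C\frac{sk_g\sqrt{\log p}}{n_g}\max\Big\{\frac1{\sqrt n},\frac{\sqrt K}n\Big\}\le C\frac{s\sqrt{k_g\log p}}{n_g}+C\psi.$$

Put $a=s\log p+\min\{s\sqrt{H\log p},s^2\log p\}$, so that $Ga\le n_{\rm comp}$. Because $k_g\le\min(cH,n_g)$, for $n_g\ge a$ we have
$$\frac{s\sqrt{k_g\log p}}{n_g}\le\min\Big\{\frac{s\sqrt{cH\log p}}{n_g},\sqrt{\frac{s^2\log p}{n_g}}\Big\}\le C\sqrt{\frac a{n_g}}.$$
The remaining terms in the second bound of Lemma A.4 are also at most $C\sqrt{a/n_g}$.

Given $n_g$, the vectors $\mu_{Y_i}-\mu_{\mathbf 1}$ in the stratum are independent, identically distributed and bounded in Euclidean norm by $\sqrt\kappa R$. Hence
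$$\mathrm E(\|\widetilde\Gamma_g-\Gamma_g\|_{\mathcal C}\mid n_g)\le\tau\,\mathrm E(\|\widetilde\Gamma_g-\Gamma_g\|_F\mid n_g)\le C/\sqrt{n_g}.$$
Use Lemma A.3 when $n_g\ge a$, and the trivial bound $\tau^2$ otherwise. This gives
$$\mathrm E\|\widehat B_g-B_g\|^2\le C\sqrt\psi+C\,\mathrm E\sqrt{a/(n_g+1)}.$$
Multiply by $w_g$, sum over $g$, and apply (A.2). ∎

### C.4 Proof of Theorem 2

Let $A_g$ be the rank-$r$ truncation of $\widehat B_g$. The trace constraint gives $\|\widehat B_g-A_g\|\le\tau\varepsilon^2$. By Propositions 1 and 2 and Jensen's inequality, the expected increase in Bayes error caused by projection is at most
$$C\sum_gw_g\,\mathrm E\big(\|\widehat B_g-B_g\|+\tau\varepsilon^2\big)^{1/2}\le C(n_{\rm comp}/n)^{1/8}+C\varepsilon\le C\varepsilon.$$

Condition on the first half of the sample. The vector $\widehat W_g^\top X$ follows model (2) in dimension $r$. Its covariance satisfies A1 because $\widehat W_g$ has orthonormal columns. It satisfies A2 because projection cannot increase Mahalanobis distances, and it satisfies A3 with $s=r$. By Lemma A.1 and (A.2), Step 3 adds at most
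$$C\varepsilon+C\Big\{\frac{Gr\log(r/\varepsilon)}{\varepsilon^2n}\Big\}^{1/2}\le C\varepsilon,$$
where we used $r\le2\varepsilon^{-2}$ and $n\ge G\varepsilon^{-8}$.

At most $n$ convex programs are solved. By Lemma A.1, each search examines at most $\exp\{C\varepsilon^{-4}\log(1/\varepsilon)\}$ rules. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Three Priors

A *random direction* is a vector equal to $s^{-1/2}$ on a uniformly chosen set of $s$ coordinates, and zero elsewhere. If $s\le p^{1/2-\delta}$, two independent random directions satisfy
$$\Pr(v^\top v'=j/s)\le\binom sj(s/p)^j\le p^{-2\delta j}.\tag{A.6}$$

In each prior, $\pi$ is uniform. For $y=(t,g,h)$, set $\mu_y=\xi_yv_g$, where $v_g$ is a random direction. The $\xi_y$ are independent of each other and of the directions. They have law $\nu$ if $t<c$ and law $\nu'$ if $t=c$. Put $\rho=\min(1,R/4)$.

* **Prior I.** The $v_g$ are independent, $\Sigma=I$, $\nu$ is the point mass at $0$, and $\nu'$ is the point mass at $\rho$.
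* **Prior II.** This is Prior I with $\nu'$ uniform on $\{-\rho,\rho\}$.
* **Prior III.** All $v_g$ equal one direction $v$, and $\Sigma=I-\sigma^2vv^\top$. With $\ell=\lceil6/\delta^2\rceil$, the laws $\nu$ and $\nu'$ are the Gauss–Hermite quadrature measures for $N(0,\sigma^2)$ with $\ell$ and $\ell+1$ nodes.

The two quadrature measures are distinct, and both match the moments of $N(0,\sigma^2)$ through order $2\ell-1$. Their nodes scale with $\sigma$. Fix $\sigma\in(0,1/2]$ so small that all nodes lie in $[-\rho,\rho]$ and $1-\sigma^2\ge1/\kappa$. For Priors I and II, put $\sigma=0$.

In Priors I and II, $\beta_y=\xi_yv_g$. In Prior III, $\beta_y=(\xi_y-\xi_{\mathbf 1})v/(1-\sigma^2)$. All three priors are therefore supported on $\mathcal G$.

Let $d_0>0$ be the total variation distance between $\nu*N(0,1-\sigma^2)$ and $\nu'*N(0,1-\sigma^2)$. The likelihood ratio rule for these two laws, applied to $v_U^\top X$, has prior-averaged accuracy $(1+d_0)/c$. For each parameter value, the Bayes' rule does at least as well. Thus Definition 1(a) holds if $\varepsilon_0$ is the smallest of the three values of $d_0/(2c)$.

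For Priors I and II, call an observation *active* if it lies in stratum $U_{n+1}$. For Prior III, all $n+1$ observations are active. Define $\mathbb Q$ by replacing the active predictors with independent $N_p(0,I)$ vectors. Then Definition 1(b) holds.

Given the labels, the inactive predictors have the same law under $\mathbb P$ and $\mathbb Q$ and are independent of the active ones. Let $L$ be the conditional likelihood ratio of the active predictors, and let $L^{\le D}$ be its projection in $L^2(\mathbb Q)$ onto polynomials of degree at most $D$. Conditioning on the inactive predictors and applying Cauchy–Schwarz shows that Definition 1(c) follows from
$$\|L^{\le D}\|_{L^2(\mathbb Q)}^2=1+o(1).\tag{A.7}$$
Let $N$ be the number of active observations, and let $N_2$ be the number of pairs of active observations that share a cell.

### D.2 Proof of Theorem 1(ii)

Use Prior I. Here $N-1$ is binomial with parameters $(n,1/G)$. If $n\le\delta Gs\log p/4$, Chebyshev's inequality gives $N\le\delta s\log p$ with probability $1-o(1)$. For such labels, (A.6) gives
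$$\|L\|_{L^2(\mathbb Q)}^2\le\mathrm E\exp(Nv^\top v')\le1+\sum_{j\ge1}p^{-\delta j}=1+o(1).$$
Hence $\mathbb P$ and $\mathbb Q$ are at total variation distance $o(1)$. Every procedure has accuracy $1/c$ under $\mathbb Q$, so its accuracy under $\mathbb P$ is at most $1/c+o(1)$. Its prior-averaged excess error is at least $2\varepsilon_0-o(1)$. ∎

### D.3 Proof of Theorem 3

**Lemma A.5.** *Use Prior II with $\ell=2$, or Prior III with its value of $\ell$. Let $j_0$ be a positive integer, and suppose that*
$$N_2j_0\le\frac\delta6s^2\log p,\qquad Nj_0^{\ell-1}\le\frac\delta6s^\ell\log p,\qquad D\le\delta j_0\log p.\tag{A.8}$$
*Then $\|L^{\le D}\|_{L^2(\mathbb Q)}^2\le1+\sum_{j\ge1}p^{-\delta j}$.*

**Proof.** Let $L_v$ be the likelihood ratio given the active direction $v$. It is a fixed function of the projections $v^\top X_i$. Under $\mathbb Q$, the pairs $(v^\top X_i,v'^\top X_i)$ are independent standard normal pairs with correlation $\omega=v^\top v'\in[0,1]$. The Hermite expansion therefore gives
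$$\langle L_v,L_{v'}\rangle=F(\omega)=\sum_{k\ge0}f_k\omega^k,\qquad f_k\ge0,\quad f_0=1.$$
It also gives $\|L^{\le D}\|^2=\mathrm EF^{\le D}(v^\top v')$, where $F^{\le D}$ is the series truncated at degree $D$. Since the $\xi_y$ are independent, $F=\prod_yF_y$ factors over the occupied cells.

Let $\xi,\xi'$ be independent copies of $\xi_y$. For a cell with $d$ observations, Gaussian integration (Mehler's formula) gives
$$F_y(\omega)=(1-\sigma^4\omega^2)^{-d/2}\,\mathrm E\exp\Big\{d\,\frac{2\omega\xi\xi'-\sigma^2\omega^2(\xi^2+\xi'^2)}{2(1-\sigma^4\omega^2)}\Big\}.$$
The product $\xi\xi'$ is centered and lies in $[-1,1]$. Drop the nonpositive term in the exponent and apply Hoeffding's lemma. Since $\sigma\le1/2$,
$$F_y(\omega)\le\exp\{d\omega^2/30+(16/15)^2d^2\omega^2/2\}\le\exp(d^2\omega^2).$$

If $d\ge2$, then $d^2\le4\binom d2$. If $d=1$, moment matching makes the coefficients of $F_y$ of orders $1,\dots,\ell-1$ vanish. The other coefficients are nonnegative, so
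$$F_y(\omega)\le1+\omega^\ell\{F_y(1)-1\}\le\exp(2\omega^\ell).$$
Multiplying over cells, we obtain
$$F(\omega)\le\exp(4N_2\omega^2+2N\omega^\ell).$$

For $j\le\min(j_0,s)$, (A.8) now gives $F(j/s)\le p^{\delta j}$. For $j_0<j\le s$,
$$F^{\le D}(j/s)\le(j/j_0)^DF(j_0/s)\le e^{D(j-j_0)/j_0}p^{\delta j_0}\le p^{\delta j}.$$
Combining these bounds with (A.6) proves the lemma. ∎

**Proof of Theorem 3(i).** Take $D=J\log p$ and $j_0=\lceil J/\delta\rceil\le2J/\delta$. Put
$$\Lambda=\frac{\delta s^2\log p}{6j_0}\ge\frac{\delta^2s^2\log p}{12J},$$
which tends to infinity. For independent uniform cells, the indicators that two observations share a cell are pairwise independent. Given $N$, the variance of $N_2$ is therefore at most its mean. If that mean is at most $\Lambda/2$, then $N_2\le\Lambda$ with probability $1-o(1)$.

We distinguish cases according to the largest term of $n_{\rm comp}$, and take $a_0$ sufficiently small.

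*First term largest.* Then $n\le3a_0Gs\log p$, and Section D.2 proves (A.7) for every degree.

*Second term largest.* Use Prior II, and put
$$N_0=6a_0\min\{s\sqrt{H\log p},s^2\log p\}/J.$$
Then $n/G\le N_0/2$ and $N_0\to\infty$, so $N\le N_0\le\Lambda$ with probability $1-o(1)$. Given such an $N$, the mean of $N_2$ is at most
$$N_0^2/H\le36a_0^2s^2\log p/J^2\le\Lambda/2.$$
Thus (A.8) holds with $\ell=2$ and probability $1-o(1)$.

*Third term largest.* Use Prior III, for which $N=n+1$. Here
$$\mathrm EN_2\le n^2/K\le9a_0^2s^2\log p/J^2\le\Lambda/2.$$
For large $p$, (6) gives $N\le p^{2/\delta}$ and $s/j_0\ge p^{\delta/3}$. The choice of $\ell$ implies $N\le(s/j_0)^\ell$. Again (A.8) holds with probability $1-o(1)$.

In the last two cases, Lemma A.5 gives (A.7). ∎

**Proof of Theorem 3(ii).** Modify Prior III so that only $v$ is random. Keep $(T,U)$ uniform. Given $(T,U)$, let $V$ index the atoms of $\nu$ if $T<c$, and those of $\nu'$ if $T=c$, with probabilities equal to the quadrature weights. This is possible because $H\ge\ell+1$. Let $\xi_y$ be the corresponding atom, and set $\xi_y=0$ in unused cells.

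After $V$ is deleted, the observations have the same conditional law as in Prior III with every observation in its own cell. Conditions (a) and (b) hold as before. Lemma A.5 applies with $N_2=0$ and $N=n+1\le p^{2/\delta}\le(s/j_0)^\ell$. ∎

### D.4 Proof of Theorem 4

Put $H'=\min(H,s^2)/\log^8p$. Let $b$ be the largest power of two not exceeding $\sqrt{H'\log p}$, and put $k=\lfloor b/\log p\rfloor$. Then $kb\asymp H'$ and $kb\le H$, and the conditions of Assumption PC hold. We convert its input matrix into data from Prior II, modified so that $V$ is uniform on $[kb]$. This modification does not affect conditions (a) and (b).

*Step 1: Gaussian entries.* Put $\vartheta=1/\log p$, and let $\varphi$ be the standard normal density. Replace each one by an independent $N(\vartheta,1)$ variable. Replace each zero by an independent draw from the density proportional to $\{2\varphi(x)-\varphi(x-\vartheta)\}_+$, obtained by rejection sampling.

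The function in braces integrates to one and is negative only for $x>(\log2)/\vartheta$. Its negative part thus has mass $\exp\{-\Omega(\log^2p)\}$. Up to total variation $o(1)$ for the whole matrix, planted entries become independent $N(\vartheta,1)$ variables and all other entries become independent $N(0,1)$ variables.

*Step 2: Rotation.* Multiply each block of rows by an orthogonal Hadamard matrix, and then multiply each row by an independent random sign. Under the null, the rows $Z_h$ are independent $N_p(0,I)$ vectors. Under the alternative, they are conditionally independent with
$$Z_h\sim N_p\big(\varsigma_h\vartheta\sqrt{s/b}\,v,\ I\big),\qquad h\in[kb],$$
where $v$ is a random direction and the $\varsigma_h$ are independent uniform signs.

*Step 3: Observations.* Draw the labels of $n+1$ observations. Simulate all inactive strata from the prior. In the active stratum, draw the predictors with $T<c$ from $N_p(0,I)$.

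Put $\lambda=\rho\sqrt{b/s}/\vartheta$. Suppose that the active cell with $T=c$ and $V=h$ holds $d\le\lambda^{-2}$ observations. Set each of its predictors equal to $\lambda Z_h$ plus centered Gaussian noise, where the noise vectors have joint covariance
$$(I_d-\lambda^21_d1_d^\top)\otimes I_p$$
and $1_d$ is the vector of ones. These predictors are conditionally independent $N_p(\varsigma_h\rho v,I)$ vectors under the alternative, and independent $N_p(0,I)$ vectors under the null.

It remains to check the condition on $d$. We have
$$\lambda^{-2}\asymp\frac{s}{\sqrt{H'}\log^{5/2}p}\gg\log p,\qquad\frac n{Gkb}\le\frac{Cs}{\sqrt{H'}\log^3p}=o(\lambda^{-2}).$$
By Chernoff's inequality and a union bound over $kb\le p$ cells, every such cell has $d\le\lambda^{-2}$ with probability $1-o(1)$.

The construction takes polynomial time, since $n$ is polynomially bounded by (6). Up to total variation $o(1)$, it produces $\mathbb Q$ under the null and $\mathbb P$ under the alternative. A procedure with worst-case expected excess error at most $\varepsilon_0$ would predict $T_{n+1}$ correctly with probability $1/c+o(1)$ in the first case, and at least $1/c+\varepsilon_0-o(1)$ in the second. If it ran in polynomial time, this would contradict Assumption PC. ∎
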